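# The Restricted Lagrangean Bound Is Exact for Random Asymmetric Traveling Salesman Problems with Integer Costs of Linear Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the asymmetric traveling salesman problem on $n$ cities with costs drawn independently and uniformly from $\{1,\dots,R\}$, where $R\le n(\log n)^{1/10}$. We prove that, with probability tending to 1, the restricted Lagrangean relaxation of Balas and Christofides has no duality gap. The same therefore holds for the subtour elimination (Held–Karp) linear program. The optimal multipliers are explicit: each subtour of an optimal assignment is penalized by the least cost of giving up one of its arcs. The optimal tour value is the assignment value plus the sum of these penalties, and can be computed in $O(n^3)$ operations without branching. Exactness was known for $R=o(n)$, where the assignment bound itself is exact. The result is asymptotic, and the proof establishes the existence of the tour without giving a polynomial procedure for finding it.

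## 1. Outline of the Result

Let $c_{ij}$, $i\ne j$, be the arc costs of the complete directed graph on $N=\{1,\dots,n\}$. The assignment problem AP is to minimize $\sum c_{ij}x_{ij}$ subject to

$$\sum_j x_{ij}=1\ \ (i\in N),\qquad \sum_i x_{ij}=1\ \ (j\in N),\qquad x\ge 0. \tag{1}$$

Its basic solutions are permutations without fixed points. Their cycles of length less than $n$ are called *subtours*. Adding the inequalities

$$\sum_{i,j\in S}x_{ij}\le |S|-1,\qquad \emptyset\ne S\subsetneq N, \tag{2}$$

gives the Held–Karp linear program HK. Requiring integrality as well gives the traveling salesman problem TSP. We write $v(\cdot)$ for optimal values.

Multipliers $w_S\ge0$ for (2) produce penalized costs $c^w_{ij}=c_{ij}+\sum_{S\ni i,j}w_S$ and a lower bound $z(w)$. This bound is the assignment value for $c^w$ minus $\sum_S w_S(|S|-1)$. Balas and Christofides [1] fix an optimal solution $\pi$ of AP and allow only those $w$ for which $\pi$ remains optimal under $c^w$. We call such $w$ *admissible*, and denote by RL the problem of maximizing $z(w)$ over them. Then

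$$v(AP)\le v(RL)\le v(HK)\le v(TSP).$$

They tested this bound on uniform integer costs with $R=1000$ and $50\le n\le325$, and obtained very small search trees. We determine how much the bound loses when $R$ is of order $n$. Asymptotically it loses nothing.

The *tolerance* of an arc of $\pi$ is the increase in $v(AP)$ caused by forbidding that arc. For a subtour $C$ of $\pi$, let $\lambda_C$ be the smallest tolerance of its arcs. All tolerances follow from one all-pairs shortest path computation. Each $v(AP)+\lambda_C$ is a lower bound on $v(TSP)$ (see [10]), but in general the $\lambda_C$ cannot be added.

**Example 1.** Let $n=4$, let the arcs of the subtours $(1,2)$ and $(3,4)$ cost 0, and let all other arcs cost 1. Both subtours have $\lambda_C=2$, while $v(TSP)=2$.

We say that an event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$.

**Theorem.** *Let the $c_{ij}$ be independent and uniform on $\{1,\dots,R\}$, where $R=R(n)\le n(\log n)^{1/10}$. Then whp the following hold for every optimal solution $\pi$ of AP.*

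*(a) Giving the node set of each subtour $C$ the multiplier $\lambda_C$, and every other set the multiplier 0, is admissible.*

*(b) We have*

$$v(RL)=v(HK)=v(TSP)=v(AP)+\sum_C\lambda_C. \tag{3}$$

*Moreover, for any $\omega(n)\to\infty$, whp at most $\omega(n)\log(2+R/n)$ of the $\lambda_C$ are positive.*

By complementary slackness, every optimal tour then consists of arcs with zero reduced cost and satisfies the optimality test of [1, Proposition 2]. When $R=O(n)$, the number of inequalities (2) needed to close the gap is bounded in probability.

The closest earlier result is that of Frieze, Karp and Reed [7]. They prove that $v(AP)=v(TSP)$ whp for $R=o(n)$. They also prove that equality fails with probability bounded away from zero when $R$ is proportional to $n$, and fails whp when $R/n\to\infty$. Zhang [11] studies this transition experimentally. The Theorem covers the transition and reaches into the range where the assignment bound is almost never exact.

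For continuous uniform costs, Karp [9] and Frieze and Sorkin [8] bound the gap $v(TSP)-v(AP)$, and D'Ambrosio [4] gives an exact search with polynomial expected time. These results do not assert that any relaxation is exact. We know of no earlier exactness result for HK in the range where that of AP fails.

The proof has three parts.

1. *Stability* (Sections 2 and 3). Changing a few costs rarely changes the threshold at which another arc enters the optimal assignment. This makes tolerances additive. We write the interaction of two columns as a positive semidefinite kernel, using the four-point property of valuated matroids [5]. We bound the kernel through a second-order variance estimate, a device used by Chatterjee [3] for the random field Ising model. The new ingredient is that integrality of the costs makes every large interaction visible to a fixed family of test functions.

2. *Alternative optima* (Section 4). After the short subtours are broken, there are many optimal assignments of both signs. They carry measures that are spread in a sense close to that of [6].

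3. *A tour* (Section 5). Any such family contains a tour once its columns are relabeled at random, unless a cycle is forced. The relabeling is Karp's symmetry [9].

Section 6 assembles the parts.

## 2. Thresholds and Potentials

### 2.1. Notation

Put $L=\log n$. Until the last paragraph of Section 6 we assume, for a fixed $a\ge1$, that

$$n/a\le R\le nL^{1/10}.$$

Implied constants depend only on $a$, and $n$ is large. Let

$$d=\lceil L^3\rceil,\qquad D=\lceil L^5\rceil,\qquad \eta=e^{-3\sqrt L},\qquad \varepsilon=e^{-\sqrt L}.$$

A quantity is *negligible* if it is $\exp(-\Omega(L^2))$. An entry is *cheap* if it is at most $D$. A *random column* is a uniform element of $\mathcal U=\{1,\dots,R\}^n$.

For a square matrix $B$, let $v(B)$ be its assignment value with all positions allowed, including the diagonal. We return to the forbidden diagonal in Section 6.3.

The *threshold* $\theta_e$ of a position $e$ is the cost of a cheapest assignment avoiding $e$, minus the value of the matrix with the row and column of $e$ deleted. It does not depend on the entry $B_e$. As a function of that entry,

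$$v(B)=\text{const}+\min(B_e,\theta_e). \tag{4}$$

Thus $e$ lies in every optimal assignment if $B_e<\theta_e$, and in none if $B_e>\theta_e$. If $B_e=\theta_e$, it lies in some but not all, and we call it *free*. A row or column is free if it contains a free position. The numbers of free rows and of free columns are equal.

For an $n\times(n-1)$ matrix $H$, let $u_i(H)$ be minus the value of $H$ with row $i$ deleted. For a column $b$ and a vector $u$, put

$$g_b(u)=\min_i(b_i-u_i).$$

Then $v([H,b])=g_b(u(H))$. The minimizers are exactly the rows that optimal assignments match to $b$.

A *planted matrix* is a random $n\times n$ matrix of the following kind. At most $L^{41}$ *special* positions, in distinct rows and columns, hold fixed values from $\frac12\mathbb Z\cap[1,D+1]$. All other entries are independent and uniform on $\{1,\dots,R\}$. Rows and columns without a special position are *ordinary*.

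### 2.2. Flat potentials

A vector $u\in(\frac12\mathbb Z)^n$ is *$K$-flat with level $m\in\frac12\mathbb Z$* if at least $n/2$ of its coordinates are at least $m$, and

$$\max_i u_i\le m+2L^4,\qquad \sum_i(u_i-m)^+\le KR.$$

Put $K_0=a+12$. The coordinatewise maximum of two $K_0$-flat vectors is $2K_0$-flat, with the larger of the two levels. The expansion argument below is of the kind used in [8].

**Proposition 1.** *Take between $n-\sqrt n$ and $n-1$ independent random columns. Except with negligible probability, $u(H)$ is $K_0$-flat for every $n\times(n-1)$ matrix $H$ that contains these columns and has entries in $\frac12\mathbb Z_{\ge0}$.*

*Proof.* The random columns have two properties, except with negligible probability.

(R1) Every set $I$ of rows has entries at most $d$ in at least $\min(2|I|,0.6n)$ of the columns.

(R2) For every set $J$ of at least $n/3$ of the columns, $\sum_i\min_{j\in J}H_{ij}\le K_0R$.

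For (R1) it suffices to treat $|I|=k\le\lceil0.3n\rceil$. The probability of failure at size $k$ is at most $n^{3k}(1-d/R)^{0.3nk}$.

For (R2), each minimum is stochastically at most $1+(3R/n)E_i$, where the $E_i$ are independent standard exponentials. We have $P(\sum E_i>4n)\le2^ne^{-2n}$, and there are at most $2^n$ sets $J$.

Now delete a row $\rho$ of $H$ and solve the remaining problem. Let $i_j$ be the row matched to column $j$. Form the digraph with arcs $i\to i_j$ of length $H_{ij}-H_{i_jj}$. The distance from $\rho$ to $i$ is $u_\rho-u_i$, so the triangle inequality gives

$$u_i-u_{i_j}\le H_{ij}\qquad\text{for all }i,j. \tag{5}$$

Let $m$ be the $\lceil n/2\rceil$-th largest coordinate of $u$. At least $n/3$ of the random columns have $u_{i_j}\le m$. Hence (5) and (R2) bound $\sum(u_i-m)^+$ by $K_0R$.

By (5) and (R1), lowering $x$ by $d$ either doubles the size of $\{i:u_i\ge x\}$ or brings it to at least $0.6n$. Therefore $\max u_i-m\le d\lceil\log_2n\rceil\le2L^4$. ‖

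**Proposition 2.** *In a planted matrix $B$, all optimal assignments use only cheap entries, except with negligible probability. Moreover $\operatorname{Var}v(B)\le nD^2$.*

*Proof.* Let $b$ be a column and $H$ the rest of $B$. Except with negligible probability, $u=u(H)$ is flat and $b$ has an entry at most $d$ in a row with $u_i\ge m$. Then

$$-m-2L^4\le g_b(u)\le d-m,$$

and every minimizer has $b_i\le d+2L^4\le D$.

It also follows that resampling the random entries of $b$ changes $v(B)$ by at most $D$, except with negligible probability. The change is never more than $R$. The Efron–Stein inequality gives the variance bound. ‖

**Proposition 3.** *There is a constant $p_0>0$ with the following property. For every $2K_0$-flat $u$ there are $x\in\frac12\mathbb Z$ and a set $I$ of at least $n/4$ rows such that $x+u_i$ is an integer in $[2,D]$ for $i\in I$. A random column $b$ satisfies $P(g_b(u)>x)\ge p_0$, and for $1\le r\le n/4$,*

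$$P\big(g_b(u)=x,\text{ with exactly }r\text{ minimizers, all in }I\big)\ge p_0\Big(\frac n{4rR}\Big)^r.$$

*Proof.* At least $n/4$ coordinates with $u_i\ge m$ have the same fractional part. Let $I$ be their index set, and choose $x\in\{2-m,\frac52-m\}$ accordingly. Then

$$P(g_b(u)>x)\ge\prod_i\Big(1-\frac{(u_i-m+3)^+}R\Big)\ge e^{-4K_0-6a}=:p_0.$$

Each $r$-subset of $I$ is the exact set of minimizers, with minimum $x$, with probability at least $p_0R^{-r}$. There are at least $(n/4r)^r$ such subsets. ‖

## 3. Stability of Thresholds

### 3.1. Detecting a half step

Raising some coordinates of $u$ by $\frac12$ lowers $g_b(u)$ on some set of columns. Because $g_b(u)$ lies on a lattice, this set must be correlated with a family of functions that does not depend on $u$.

**Proposition 4.** *There are functions $\psi_z:\mathcal U\to\mathbb C$, indexed by the circle $|z|=1/D$, with $\mathbb E\psi_z=0$ and $\mathbb E|\psi_z|^2=O(1)$, that have the following property. Let $u$ be $2K_0$-flat, let $u'\in(\frac12\mathbb Z)^n$ satisfy $u\le u'\le u+\frac12$, and put*

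$$S=\{b\in\mathcal U:g_b(u')<g_b(u)\}.$$

*If $\eta\le P(S)\le1-\eta$, then the average of $|\mathbb E\psi_z1_S|^2$ over the circle is at least $n^{-o(1)}$, uniformly in $u$ and $u'$.*

*Proof.* **The functions.** Put $s=1/(1-z)$. For $k\le D$, let $\varphi(k)$ be the mean of $sy^{s-1}$ over $1-k/R<y\le1-(k-1)/R$. For $k>D$, let it be the mean over $0<y\le1-D/R$. Then $\mathbb E\varphi(b_1)=1$, and

$$\mathbb E[\varphi(b_1);\,b_1>k]=P(b_1>k)^s\qquad(k\le D). \tag{6}$$

Also $|\varphi(k)-1|$ is $O(1/D)$ for $k\le D$ and $O(1/R)$ for $k>D$. Hence $\mathbb E|\varphi(b_1)|^2=1+O(1/R)$. Take $\psi_z(b)=\prod_i\varphi(b_i)-1$.

**A formula for the correlation.** For $x\in\frac12\mathbb Z$ let $y_x=P(g_b(u)\ge x)$ and $y'_x=P(g_b(u')\ge x)$. Then $y_{x+1/2}\le y'_x\le y_x$, and

$$S\cap\{g_b(u)=x\}=\{g_b(u)\ge x\}\setminus\{g_b(u')\ge x\}.$$

So the set $\Lambda=\bigcup_x(y'_x,y_x]\subset[0,1]$ has measure $|\Lambda|=P(S)$.

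For $x\le d-m$, both events on the right are products of events covered by (6). The probability that $g_b(u)>d-m$ is at most $(1-d/R)^{n/2}$. By Cauchy–Schwarz, $\mathbb E\psi_z1_S$ therefore differs negligibly from

$$h(z)=\int_0^1\big(1_\Lambda(y)-|\Lambda|\big)\,sy^{s-1}\,dy.$$

For $|z|<1$ we have $sy^{s-1}=\sum_k\mathsf L_k(-\log y)z^k$, where the $\mathsf L_k$ are the Laguerre polynomials. The functions $\mathsf L_k(-\log y)$ are orthonormal on $[0,1]$. Thus $h(z)=\sum h_kz^k$ with $|h_k|\le1$.

**A large value of $h$.** By Proposition 3 with $r=1$, some interval $(y_{x+1/2},y_x]$ has length $\Omega(L^{-1/10})$. It is the union of an interval inside $\Lambda$ and an interval outside $\Lambda$. So one of $\Lambda$ and its complement, say $\Lambda'$, misses an interval $T$ of length $L^{-1/9}$.

Let $K=\lceil L^{1/4}\rceil$. Choose $k$ with $k/K$ nearest to the midpoint of $T$, and put

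$$\beta(y)=(K+1)\binom Kk y^k(1-y)^{K-k}.$$

This is a probability density. By Hoeffding's inequality, $\beta(y)\le(K+1)e^{-2K(y-k/K)^2}\le\frac12$ outside $T$. Hence

$$\Big|\int\beta\,(1_\Lambda-|\Lambda|)\Big|=\Big|\int\beta\,(1_{\Lambda'}-|\Lambda'|)\Big|\ge\frac{|\Lambda'|}2\ge\frac\eta2.$$

The absolute values of the coefficients of $\beta$ sum to at most $(K+1)3^K$. It follows that $|h(1-1/j)|\ge\eta^2$ for some integer $1\le j\le K+1$.

**Return to the small circle.** Let $M=\lceil L^{4/5}\rceil$. At $z=1-1/j$, the terms of $h$ beyond degree $M$ contribute at most $(K+1)e^{-M/(K+1)}\le\eta^2/2$. So some coefficient of degree at most $M$ has modulus at least $\eta^2/(2M+2)$. By Parseval's identity, the average of $|h|^2$ over $|z|=1/D$ is at least

$$D^{-2M}\eta^4/(2M+2)^2=n^{-o(1)}.\quad ‖$$

### 3.2. Two columns do not interact

**Proposition 5.** *Let $G$ be a planted matrix with two specified columns removed, and put $f(b,b')=v([G,b,b'])$. With probability $1-n^{-1/2+o(1)}$, $G$ has the following property. For all columns $b',b''$ with entries in $\frac12\mathbb Z_{\ge0}$, the difference $f(b,b')-f(b,b'')$ takes a single value on at least a fraction $1-4\eta$ of the $b\in\mathcal U$.*

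*Proof.* **The kernel.** For any four columns, not necessarily distinct,

$$f(b_1,b_2)+f(b_3,b_4)\ge\min\{f(b_1,b_3)+f(b_2,b_4),\ f(b_1,b_4)+f(b_2,b_3)\}. \tag{7}$$

To see this, superimpose optimal assignments for the two terms on the left. The alternating path that starts at $b_1$ ends at $b_3$ or $b_4$. Exchanging along it gives assignments for one of the sums on the right.

Let $o$ be the zero column, and put

$$\Gamma(b,b')=f(b,b')-f(b,o)-f(b',o)+f(o,o).$$

By (7), $\Gamma\ge0$ and $\Gamma(b,b'')\ge\min\{\Gamma(b,b'),\Gamma(b',b'')\}$.

For $\lambda\in\frac12\mathbb Z_{>0}$, let $\mathcal S_\lambda$ be the family of nonempty sets $\{b\in\mathcal U:\Gamma(b,b')\ge\lambda\}$, as $b'$ ranges over all columns with entries in $\frac12\mathbb Z_{\ge0}$. Distinct members of $\mathcal S_\lambda$ are disjoint. Two columns of $\mathcal U$ lie in a common member exactly when their $\Gamma$-value is at least $\lambda$. Hence on $\mathcal U\times\mathcal U$,

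$$\Gamma(b,b')=\frac12\sum_\lambda\sum_{S\in\mathcal S_\lambda}1_S(b)1_S(b'). \tag{8}$$

**An upper bound.** Complete $G$ to a planted matrix $B$ by two random columns. Let $\psi$ be a real function on $\mathcal U$ with mean zero. The $\Omega(n^2)$ products $\psi(b_j)\psi(b_{j'})$, over pairs of ordinary columns, have mean zero and are orthogonal. By symmetry, $v(B)$ has the same inner product with each of them. By Bessel's inequality and Proposition 2, this inner product is $O(\mathbb E\psi^2\cdot D/\sqrt n)$.

Now compute the inner product for the two added columns by conditioning on $G$. Terms depending on only one of the two columns vanish, so $f$ may be replaced by $\Gamma$. Using (8) for the real and imaginary parts of $\psi_z$, we obtain

$$\mathbb E_G\sum_\lambda\sum_{S\in\mathcal S_\lambda}|\mathbb E_b\,\psi_z1_S|^2=O(D/\sqrt n). \tag{9}$$

**No set has intermediate probability.** Suppose the conclusion of Proposition 1 holds for the ordinary columns of $G$. Let $S\in\mathcal S_\lambda$ be defined by $b'$. Put $u^1=u([G,o])$. Let $u^2$ be $u([G,b'])$ with the constant $\lambda+f(b',o)-f(o,o)$ added to every coordinate. Both vectors are $K_0$-flat, and $S=\{b:g_b(u^2)\ge g_b(u^1)\}$.

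Take $u=\max(u^1,u^2)$ and $u'=\max(u^1+\frac12,u^2)$. Then $S=\{b:g_b(u')<g_b(u)\}$, so Proposition 4 applies to $S$.

Average (9) over $z$ and use Markov's inequality. With probability $1-n^{-1/2+o(1)}$, no set $S$ has probability in $[\eta,1-\eta]$. In that case, for every $b'$, the function $\Gamma(\cdot,b')$ is constant outside a set of probability $2\eta$. Finally, $f(b,b')-f(b,b'')$ differs from $\Gamma(b,b')-\Gamma(b,b'')$ by a quantity that does not depend on $b$. ‖

**Proposition 6.** *Let $e$ be a position of a planted matrix.*

*(a) Resampling an ordinary column that does not contain $e$ changes $\theta_e$ with probability at most $9\eta$.*

*(b) Let $e'$ lie in an ordinary row and an ordinary column, neither containing $e$. With probability at least $1-\varepsilon$, $\theta_e$ is unchanged whatever value in $[1,D+1]$ is placed at $e'$.*

*(c) Suppose $e$ is special, or lies in an ordinary row and an ordinary column. Replacing the values at $k$ special positions by other fixed permitted values changes $\theta_e$ with probability at most $k\varepsilon$.*

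*Proof.* Let $b$ be the ordinary column in (a) or (b). Let $G$ consist of all columns other than $b$ and that of $e$. Then $\theta_e=f(b,b')-f(b,b'')$ for the following $b'$ and $b''$. The column $b'$ is the column of $e$ with a very large integer at $e$. The column $b''$ has 0 at $e$ and very large integers elsewhere.

Let $\theta^*$ be the most likely value of $\theta_e$ given all columns but $b$, taking the smallest in case of ties. By Proposition 5, $P(\theta_e\ne\theta^*)\le4\eta+n^{-1/2+o(1)}$. This gives (a).

For (b), fix $y\in\{1,D+1\}$ and write $y$ into a uniformly chosen row of $b$. The new law of $b$ has density $(R/n)\cdot\#\{i:b_i=y\}$, whose second moment is at most $1+R/n\le L$. By Cauchy–Schwarz, now $\theta_e\ne\theta^*$ with probability at most $\sqrt{5\eta L}$.

The ordinary rows not containing $e$ are symmetric, and there are at least $n/2$ of them. So twice this bound holds for the row of $e'$.

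As a function of the value $y$ at $e'$, $\theta_e$ is a constant plus $\min(y,t_1)-\min(y,t_2)$ for some $t_1,t_2$. It is therefore monotone. If it equals $\theta^*$ at both ends of $[1,D+1]$, it equals $\theta^*$ throughout. Since $5\eta+4\sqrt{5\eta L}\le\varepsilon$, (b) follows.

For (c), change one position at a time. Apply (b) to the planted matrix in which that position is not special. ‖

## 4. Alternative Optima

### 4.1. Free rows and signs

Put $q=2\lceil\exp(L^{0.45})\rceil$. Let $A_j$ denote the set of rows that optimal assignments match to column $j$.

**Proposition 7.** *Fix $q$ ordinary columns $b_1,\dots,b_q$ of a planted matrix. Let $H$ consist of the other columns and $q-1$ new independent random columns, and put $u=u(H)$. With probability $1-O(q^2\varepsilon)$, $u$ is $K_0$-flat and each $A_j$, $j\le q$, is the set of minimizers of $b_j-u$.*

*Proof.* Fix $j$, and replace the other $q-1$ columns by the new ones, one at a time. At each stage $A_j=\{i:B_{ij}\le\theta_{ij}\}$. By Proposition 2, only cheap entries need be considered.

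The thresholds of $(i,j)$ before and after a replacement are independent of $B_{ij}$. So by Proposition 6(a), one replacement changes $A_j$ with probability at most $n(D/R)\,9\eta$ plus a negligible term. This is less than $\varepsilon$. The final matrix is $[H,b_j]$. ‖

**Proposition 8.**

*(a) A matrix of $n$ independent random columns whp has at least $\delta n$ free rows, where $\delta=(p_0/256)(n/R)^2$.*

*(b) A planted matrix has optimal assignments of both signs, except with probability $\exp(-L^{0.35})$.*

*Proof.* (a) Choose the $q$ columns of Proposition 7 at random. Given a flat $u$, each of them independently has at least two minimizers with probability at least $4\delta$, by Proposition 3. Since $\delta q\to\infty$, whp at least $2\delta q$ of them are free. If fewer than $\delta n$ columns of the matrix were free, a random $q$-set would contain that many with probability $o(1)$.

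(b) Group the $q$ columns in pairs. Except with probability $O(qD^2\varepsilon)$, the following holds for each pair $j,j'$ and all cheap entries $e$ in column $j$ and $e'$ in column $j'$. The positions $e,e'$ lie in distinct ordinary rows, and the threshold of each is constant as the value of the other ranges over $[1,D+1]$. This follows from Proposition 6(b), since the statement about thresholds does not involve the actual entries at $e$ and $e'$.

Assume this, and the conclusion of Proposition 2. We claim:

(∗) If $i\in A_j$, $i'\in A_{j'}$, and both entries are at least 2, then some optimal assignment contains both $(i,j)$ and $(i',j')$.

Indeed, lower both entries by 1. By (4) the value drops by 2, and both entries are now below their thresholds. An optimal assignment of the new matrix therefore contains both, and is optimal for the old matrix.

Let $r=\lceil L^{0.4}\rceil$. Call a pair $b,b'$ *rich* if $\min(b,b')-u$ attains its minimum in at least $r$ rows where $b_i\ne b'_i$ and $\min(b_i,b'_i)\ge2$. Given a flat $u$, Proposition 3 shows that a pair is rich with probability at least $p_0^2(n/4rR)^r\ge q^{-1/4}$. So a rich pair exists, except with probability $e^{-\sqrt q}$.

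Take the first rich pair, in columns $j,j'$, and let $W$ consist of the first $r$ such rows. Exchanging the two entries in a row of $W$ preserves the distribution, the vector $u$, and the choice of the pair and of $W$. Condition on the orbit under these exchanges. The set $A\subset W$ of rows in which column $j$ holds the smaller entry is then uniform among the $2^r$ subsets.

Call the outcome $A$ *bad* if $\emptyset\ne A\ne W$, both (∗) and the conclusion of Proposition 7 hold, and all optimal assignments have the same sign. In a bad outcome, $A\subset A_j$ and $W\setminus A\subset A_{j'}$.

Suppose two bad outcomes $A,A'$ are incomparable. Take $i\in A\setminus A'$ and $i'\in A'\setminus A$. Fix an optimal assignment of the other $n-2$ columns to the rows other than $i,i'$. By (∗), it extends to an optimum for $A$ by $(i,j),(i',j')$. It also extends to an optimum for $A'$ by $(i',j),(i,j')$. These two assignments have opposite signs.

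Hence the bad outcomes of each sign form a chain. At most $2r$ outcomes are bad, empty or equal to $W$. The total probability of failure is at most

$$2r2^{-r}+O(q^2\varepsilon)+e^{-\sqrt q}\le\exp(-L^{0.35}).\quad ‖$$

### 4.2. Marked positions

Let $B$ consist of $n$ independent random columns. Mark $s\le L^{0.3}$ fixed positions in distinct rows and columns. A position is *outer* if neither its row nor its column is marked. For $y\in\{1,\dots,D+1\}^s$, let $B^y$ be $B$ with the values $y$ at the marked positions.

Call $B$ *good* for these positions if the following hold.

**(G1)** No unmarked position in a marked row and a marked column is cheap. For every $y$, the optimal assignments of $B^y$ use only cheap entries.

**(G2)** The thresholds of the marked positions are the same in all $B^y$.

**(G3)** There is a set $X$ of at most $n/L^{11}$ unmarked rows such that, in every other unmarked row, each cheap entry is outer and has the same threshold in all $B^y$.

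**(G4)** For every $y$ there are probability measures $\mu^+,\mu^-$ on the even and the odd optimal assignments of $B^y$, respectively, such that
$$\mu^\pm\{\sigma:\sigma\supset Y\}\le\exp(-L^{11})$$
for every set $Y$ of at least $n/L^{11}$ cheap outer positions that are free in $B^y$.

Goodness does not depend on the marked entries of $B$. It is invariant under permuting the columns together with the marks.

**Proposition 9.** *$B$ is good except with probability $\exp(-L^{0.34})$.*

*Proof.* There are at most $\exp(L^{0.31})$ vectors $y$, and each $B^y$ is planted. Proposition 2 and a union bound give (G1). Proposition 6(c) gives (G2).

A threshold is independent of its own entry. So the expected number of rows violating the condition in (G3) is at most

$$n\big[sD/R+(nD/R)\exp(L^{0.31})\,s\varepsilon\big].$$

Markov's inequality gives (G3).

For (G4), fix $y$ and put $t=\lceil L^{40}\rceil$. Let $Q$ be the number of cheap outer entries. Its mean is $\bar Q=(n-s)^2D/R$, and $|Q-\bar Q|\le\bar Q/t$ except with negligible probability.

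Draw $e_1,\dots,e_t$ independently and uniformly from these entries. The draw *succeeds* if $B^y$ has optimal assignments of both signs that avoid every drawn position that is free.

Two drawn positions share a row or column with probability $O(t^2/n)$. Apart from this event and the negligible one, the joint law of the matrix and the draw is at most $(1-1/t)^{-t}\le4$ times the following law. Choose $t$ outer positions uniformly, give them independent uniform values in $\{1,\dots,D\}$, and sample the remaining entries as usual. We may therefore work with a planted matrix in which $e_1,\dots,e_t$ are special, with integer values $x_1,\dots,x_t$.

Raise these entries by $\frac12$, one at a time. By Proposition 6(c), except with probability $t^2\varepsilon$, each $e_k$ keeps the same integer threshold $\theta_k$ throughout. By (4), the value rises in total by $\frac12\#\{k:x_k<\theta_k\}$.

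An optimal assignment of the final matrix contains $e_k$ exactly when $x_k<\theta_k$. It is therefore optimal for $B^y$, and avoids the drawn positions that are free in $B^y$. By Proposition 8(b), applied to the final matrix, both signs occur except with probability $\exp(-L^{0.35})$.

By Markov's inequality, except with probability $O(\exp(-L^{0.35}))$, the matrix is such that a draw succeeds with probability at least $\frac12$. For each successful draw select one assignment of each sign. Let $\mu^\pm$ be their laws, conditional on success.

A selected assignment can contain $Y$ only if the draw misses $Y$. Since $Q\le2aDn$,

$$\mu^\pm\{\sigma\supset Y\}\le2(1-|Y|/Q)^t\le\exp(-L^{11}).$$

A union bound over $y$ completes the proof. ‖

## 5. Finding a Tour in a Spread Family

This section does not involve costs. We use Boccara's formula [2]. If a permutation $\tau$ of $k$ points has cycle lengths $l_1,l_2,\dots$, then the number of ordered pairs of $k$-cycles with product $\tau$ is

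$$(k-1)!\int_0^1\prod_i\big(x^{l_i}-(x-1)^{l_i}\big)\,dx. \tag{10}$$

**Proposition 10.** *Let $F,X\subset N$ be disjoint, with $|F|\ge n/L$ and $|X|\le n/L^{10}$. Let $\mu^+,\mu^-$ be probability measures on the even and the odd permutations, respectively, that fix every point outside $F\cup X$. Suppose that*

$$\mu^\pm\{\sigma:\sigma=\tau\text{ on }Y\}\le\exp(-L^{10}) \tag{11}$$

*for every map $\tau$ and every $Y\subset F$ with $|Y|\ge n/L^{10}$. Let $\pi$ be a uniform permutation. Except with probability $O(1/L)$, either $\pi$ has a cycle disjoint from $F\cup X$, or $\pi\sigma$ is an $n$-cycle for some $\sigma$ in the support of $\mu^+$ or $\mu^-$.*

*Proof.* Fix one of the two measures and call it $\mu$. Put $\zeta=L^{-2}$ and $k_0=\lceil L^7\rceil$. Reveal the values $\pi(j)$ in an independent, uniformly random order until $k_0$ remain.

At *time $k$* there are $k$ unrevealed arguments, called *ends*, and $k$ unused values, called *starts*. The next step chooses an end $j$ and a start $y$, uniformly and independently, and sets $\pi(j)=y$.

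For a permutation $\sigma$, draw the arc $i\to\pi(\sigma(i))$ whenever it is known. This gives $k$ disjoint paths and possibly some cycles. The end $j$ labels the path terminating at $\sigma^{-1}(j)$. Let $\alpha_\sigma(j)$ be the first point of that path. Call $\sigma$ *alive* if there are no cycles, and let $\nu$ be $\mu$ conditioned on being alive.

**Step 1. Different paths seldom have the same endpoints.** For two alive permutations $\sigma,\sigma'$, call an end $j$ *deceptive* if $\alpha_\sigma(j)=\alpha_{\sigma'}(j)$ but the two paths differ. Initially no end is deceptive.

Consider a step $(j,y)$ that both permutations survive. It extends the $\sigma$-path of $e=\alpha_\sigma^{-1}(y)$ and the $\sigma'$-path of $e'=\alpha_{\sigma'}^{-1}(y)$.

If $e=e'$, then $e$ can be deceptive afterwards only if $j$ or $e$ was deceptive before. The count does not increase.

If $e\ne e'$, then $e$ can become deceptive only if $\alpha_{\sigma'}(e)=\alpha_\sigma(j)$. Given $j$, this determines $e$ and hence $y$. The same applies to $e'$.

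So a step increases the count with probability at most $2/k$, and by at most 2. If $\xi$ is the number of such steps, then $\mathbb E2^\xi\le\prod_{k\le n}(1+2/k)\le(n+2)^2$. Thus a fixed pair ever has more than $2L^4$ deceptive ends with probability at most $(n+2)^22^{-L^4}$.

**Step 2. Few paths contain few points of $F$.** Put $a_k=\lceil\zeta|F|/20k\rceil$. Call a path *light* if it has fewer than $a_k$ points of $F$, and *plain* if it has no point of $F\cup X$.

If $a_k=1$, then at most $|X|\le\zeta k$ paths are light but not plain.

If $a_k\ge2$, call $\sigma$ *irregular* when at least $\zeta k$ of its paths are light. We bound the probability of this for a fixed $\sigma$ and a fixed order of revelation. Here $k<\zeta|F|/20$ and $a_k\le\zeta|F|/10k$.

Let $U$ be the set of terminal points of the paths. Choose $h=\lceil\zeta k\rceil$ of them, and trace their paths backwards by exposing the uniform permutation $(\pi\sigma)^{-1}$. A path stops when a draw falls in $U$. We abandon it once $a_k$ draws have fallen in $F\setminus U$.

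At least $|F|-k-ha_k\ge|F|/2$ points of $F\setminus U$ always remain undrawn. So a draw in $F\cup U$ falls in $U$ with probability at most $2k/|F|$. Each chosen path is therefore light with conditional probability at most $2ka_k/|F|\le\zeta/5$. For $k\ge k_0$, the probability that $\sigma$ is irregular is at most

$$\binom kh(\zeta/5)^h\le(e/5)^h\le\exp(-L^5/2).$$

**Step 3. Sound histories.** Call the history at time $k$ *sound* if:

- (i) the alive permutations have $\mu$-measure at least $e^{-L^3}$;
- (ii) the alive pairs with more than $2L^4$ deceptive ends have $(\mu\times\mu)$-measure at most $e^{-L^4/2}$;
- (iii) the irregular permutations have $\mu$-measure at most $e^{-L^4/2}$.

By Steps 1 and 2 and Markov's inequality, (ii) and (iii) hold at all times $k\ge k_0$, except with negligible probability.

In a sound history, call an alive $\sigma$ *typical* if it is not irregular, and the $\sigma'$ having more than $2L^4$ deceptive ends with $\sigma$ have $\nu$-measure at most $1/n$. The typical permutations have $\nu$-measure at least $1-1/n$.

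Let $\sigma$ be typical, and let $J$ be a set of at least $3\zeta k$ ends. Suppose either that $a_k\ge2$, or that no $\sigma$-path of $J$ is plain. We claim that

$$\nu\{\sigma':\ \alpha_{\sigma'}=\alpha_\sigma\text{ on }J,\text{ and at most }2L^4\text{ ends are deceptive}\}\le e^{-L^9}. \tag{12}$$

For such a $\sigma'$, at least $\zeta k$ ends of $J$ are not deceptive and have $\sigma$-paths that are not light. On these paths $\sigma'=\sigma$. They contain at least $\zeta ka_k\ge\zeta^2|F|/20\ge n/L^{10}$ points of $F$. There are at most $n^{2L^4+1}$ possible sets of deceptive ends. So (11) and (i) give (12).

**Step 4. The history stays sound.** Call an end $j$ *stuck* if $\nu\{\alpha_\sigma(j)=y\}>1-n^{-2}$ for some start $y$. Call a step *fatal* if it chooses such a $j$ and this $y$.

A step $(j,y)$ multiplies the alive measure by $1-p_y$, where $p_y=\nu\{\alpha_\sigma(j)=y\}$ and $\sum_yp_y=1$. We have $-\log(1-p_y)\le2p_y$ when $p_y\le\frac12$. At most one $p_y$ exceeds $\frac12$, and it contributes at most $2L$ unless the step is fatal.

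Thus the expected loss in the logarithm of the alive measure, not counting fatal steps, is at most $(2+2L)/k$ at time $k$. The total is $O(L^2)$. So (i) fails before the first fatal step with probability $O(1/L)$.

In a sound history, choose a typical $\sigma$ that takes the dominant value at every stuck end. One exists, because a $\nu$-random permutation takes all these values with probability at least $1-1/n$.

Let $J$ be the set of stuck ends whose $\sigma$-paths are not plain. Then $\alpha_{\sigma'}=\alpha_\sigma$ on $J$ with $\nu$-probability at least $1-1/n$. Hence (12) forces $|J|<3\zeta k$. A fatal step at an end of $J$ therefore has probability at most $3\zeta/k$. These probabilities sum to $O(1/L)$.

A fatal step at any other end closes a plain path. Since $\sigma$ is the identity on that path, this produces a cycle of $\pi$ disjoint from $F\cup X$.

Consequently, except with probability $O(1/L)$, either $\pi$ has such a cycle or the history is sound at time $k_0$.

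**Step 5. The last values.** Let $k=k_0$, so that $a_k\ge2$, and assume the history is sound. Sum (12) over the at most $2^k$ sets $J$. The pairs $\sigma,\sigma'$ for which $\alpha_\sigma$ and $\alpha_{\sigma'}$ agree on at least $3\zeta k$ ends then have $(\nu\times\nu)$-measure at most $3/n$.

The rest of $\pi$ is a uniform bijection $\beta$ from ends to starts. For alive $\sigma$, $\pi\sigma$ is an $n$-cycle exactly when $\alpha_\sigma^{-1}\beta$ is a $k$-cycle. Let $V$ be the $\nu$-measure of these $\sigma$. Then $\mathbb EV=1/k$.

Suppose $\alpha_\sigma$ and $\alpha_{\sigma'}$ differ on $m$ ends. For $l\ge2$ and $0\le x\le1$,

$$|x^l-(x-1)^l|\le(x^2+(1-x)^2)^{l/2}\le e^{-lx(1-x)}.$$

Apply (10) to $\alpha_{\sigma'}^{-1}\alpha_\sigma$. The probability that both permutations give cycles is at most

$$\frac1k\int_0^1e^{-mx(1-x)}\,dx.$$

For $m\ge(1-3\zeta)k$ this is $(2/k^2)(1+O(\zeta))$. The remaining pairs contribute at most $3/nk$ to $\mathbb EV^2$. Hence

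$$P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge\tfrac12-O(\zeta).$$

Let $\mathcal E$ be the event that $\pi\sigma$ has the sign of an $n$-cycle for the $\sigma$ in the support of $\mu$. It has conditional probability $\frac12$, and $V=0$ outside it. Thus $P(\mathcal E,\,V=0)=O(\zeta)$. For every $\pi$, the event $\mathcal E$ holds for one of the two measures. ‖

## 6. Closing the Gap

### 6.1. The lower bound

Extend $c$ to a matrix $\hat c$ by independent uniform diagonal entries. Choose $\pi$ uniformly among the optimal assignments of $\hat c$, and put $B_{ij}=\hat c_{i,\pi(j)}$. The law of $\hat c$ is invariant under column permutations, so $\pi$ is uniform and independent of $B$.

The identity is optimal for $B$, and an assignment $\sigma$ of $B$ corresponds to the assignment $\pi\sigma$ of $\hat c$. For now, $\lambda_C$ refers to tolerances in $\hat c$.

Let $F$ be the set of free rows of $B$. By Proposition 8(a), whp $|F|\ge\delta n$, where $\delta=\Omega(L^{-1/5})$. A cycle that meets $F$ has $\lambda_C=0$. Given such a $B$, the expected number of $k$-cycles of $\pi$ that avoid $F$ is at most

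$$(1-\delta)^k/k. \tag{13}$$

Call a cycle of $\pi$ *short* if its length is at most $\ell=\lfloor L^{1/4}\rfloor$. By (13), whp every other cycle meets $F$. Let $Z$ be the union of the short cycles. Its expected size is $\ell$, so whp $s=|Z|\le L^{0.3}$.

Whp $B$ is good for the positions $(i,i)$, $i\in Z$. To see this, note that $Z$ is independent of $B$, and fix a set $Z$ of size $s$. By Proposition 2, we may assume that the entries $\hat c_{i,\pi(i)}$ are cheap. Sum over the at most $n^s$ possible values of $(\pi(i))_{i\in Z}$. Since goodness does not depend on the marked entries, Proposition 9 bounds the probability of failure by

$$(nD/R)^s\exp(-L^{0.34})=o(1).$$

Assume all these events. Let $\theta_i$ be the threshold of $(i,i)$ for $i\in Z$. By (G1) and (G2), $\theta_i\le D$. By (G2) and (4),

$$v(B^y)=v(B)+\sum_{i\in Z}\big(\min(y_i,\theta_i)-B_{ii}\big). \tag{14}$$

For a short cycle $C$ we have $\lambda_C=\min_{i\in C}(\theta_i-B_{ii})$. Let $i_C$ attain this minimum.

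Take $y_i=B_{ii}+\lambda_C$ for $i\in C$. Then $y_i\le\theta_i$, and (14) shows that the identity is optimal for $B^y$. Extending each penalty to all arcs with both ends in $C$ does not change the cost of $\pi$, and lowers no other cost. So $\pi$ remains optimal under the multipliers $\lambda_C$.

### 6.2. The tour

Let $\mathcal C$ be a family of short cycles that includes all those with $\lambda_C=0$. Obtain $B^{\mathcal C}$ from $B$ by placing $D+1$ at $(i_C,i_C)$ for each $C\in\mathcal C$. By (14),

$$v(B^{\mathcal C})=v(B)+\sum_{C\in\mathcal C}\lambda_C.$$

Let $\sigma$ be optimal for $B^{\mathcal C}$. By (G1), an arc of $\pi\sigma$ with both ends in $Z$ is an arc of $\pi$. The entries equal to $D+1$ are not used, while the entries of a short cycle outside $\mathcal C$ are below their thresholds. Thus the cycles of $\pi\sigma$ inside $Z$ are exactly the short cycles not in $\mathcal C$.

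Condition on $B$, on $Z$, and on $\pi$ restricted to $Z$. Let $\pi'$ be the restriction of $\pi$ to $N\setminus Z$. For $i\notin Z$, let $\hat\sigma(i)$ be the first term outside $Z$ of the sequence

$$\sigma(i),\ (\sigma\pi)\sigma(i),\ (\sigma\pi)^2\sigma(i),\ \dots$$

Then $\hat\sigma$ does not depend on $\pi'$, and $\pi'\hat\sigma$ is the permutation that $\pi\sigma$ induces on $N\setminus Z$. The number of cycles inside $Z$ is the same for all optimal $\sigma$. Hence so is the ratio of the signs of $\hat\sigma$ and $\sigma$.

Let $i\notin Z\cup X$, with $X$ as in (G3). By (G1) and (G3), the optimal assignments of $B$ and of $B^{\mathcal C}$ use the same positions in row $i$, and these are outer. So $\hat\sigma(i)=\sigma(i)$. This equals $i$ if $i\notin F$. If $i\in F$, then $(i,\sigma(i))$ is free in $B^{\mathcal C}$.

It follows that the images under $\sigma\mapsto\hat\sigma$ of the measures in (G4) satisfy the hypotheses of Proposition 10. The ground set is $N\setminus Z$, and the two subsets are $F\setminus(Z\cup X)$ and $X$.

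The permutation $\pi'$ is uniform conditional on having no short cycle. For $k>\ell$ points, the probability $P_k$ of this condition satisfies

$$kP_k=1+\sum_{j=\ell+1}^{k-\ell-1}P_j.$$

By induction, $P_k\ge1/(2\ell+1)$. So the exceptional probability in Proposition 10 becomes $O(\ell/L)$.

A cycle of $\pi'$ that avoids both subsets would avoid $F$, and we have already excluded that event. In the remaining case, some optimal $\sigma$ of $B^{\mathcal C}$ puts all of $N\setminus Z$ on one cycle of $\pi\sigma$.

We apply this to at most $s+1$ families, with total failure probability $O((s+1)\ell/L)=o(1)$. One family consists of all short cycles. Each of the others consists of one cycle with $\lambda_C>0$ together with the short cycles having $\lambda_C=0$. Whp we obtain:

- (I) a tour of cost at most $v(\hat c)+\sum_C\lambda_C$;
- (II) for each $C$ with $\lambda_C>0$, an assignment of cost at most $v(\hat c)+\lambda_C$ that omits an arc of $C$ and has no fixed point other than those of $\pi$.

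### 6.3. Removing the diagonal

Let $\mathcal L$ be the event that no optimal assignment of $\hat c$ uses the diagonal. We first show that

$$P(\mathcal L\mid c)\ge e^{-4K_0} \tag{15}$$

for all $c$ outside a set of negligible probability.

Let $(u_i),(p_j)$ be an optimal dual solution of AP, shifted so that the $\lceil n/2\rceil$-th largest $u_i$ is 0. Inequality (5) holds for it at all off-diagonal positions. Properties (R1) and (R2) hold with the same proofs when diagonal entries are ignored. So $\max u_i\le2L^4$ and $\sum u_i^+\le K_0R$.

Next, $p_j\le c_{ij}$ for every $i\ne j$ with $u_i\ge0$. The transpose of (R2) gives $\sum p_j^+\le K_0R$. Also $p_j\le0.6R$, since except with negligible probability every column has fewer than $n/2-1$ entries above $0.6R$.

The event $\mathcal L$ holds whenever $\hat c_{ii}>u_i+p_i$ for all $i$. This has conditional probability at least

$$\prod_i\big(1-(u_i+p_i)^+/R\big)\ge e^{-4K_0},$$

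which proves (15).

*Proof of the Theorem.* On $\mathcal L$, the problems with and without the diagonal have the same optimal assignments. A cycle with $\lambda_C=0$ in one therefore has $\lambda_C=0$ in the other. Forbidding the diagonal cannot lower a tolerance, and (II) shows that it does not raise any positive $\lambda_C$. So the two definitions of $\lambda_C$ agree.

By Section 6.1 the multipliers are admissible for $\pi$. Their bound is

$$z(w)=v(AP)+\sum_C|C|\lambda_C-\sum_C(|C|-1)\lambda_C=v(AP)+\sum_C\lambda_C.$$

The tour in (I) attains this bound, which proves (3).

A subtour with $\lambda_C>0$ belongs to every optimal assignment. So all optimal assignments give the same multipliers and have the same penalized cost. Statements (a) and (b) therefore hold for all of them at once.

By (13), given $B$ with $|F|\ge\delta n$, the expected number of positive multipliers is at most $\log(1/\delta)=O(\log(2+R/n))$. Markov's inequality gives the last assertion.

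We have shown that the event that the Theorem fails, which depends on $c$ alone, meets $\mathcal L$ with probability $o(1)$. By (15), its own probability is $o(1)$.

It remains to remove the assumption $R\ge n/a$. By passing to subsequences, we need only consider $R=o(n)$. Frieze, Karp and Reed [7] prove that $v(TSP)=v(AP)$ whp for independent, identically distributed nonnegative costs with $nP(c_{ij}=0)\to\infty$. This applies after subtracting 1 from every cost. An optimal tour omits an arc of every subtour, so all $\lambda_C$ vanish and the Theorem holds. ‖

## 7. Larger Ranges and the Symmetric Case

The exponent $1/10$ has not been optimized. The essential use of the bound on $R$ is in Proposition 4, where the correlation we obtain deteriorates faster than any power of $R/n$. We do not know whether (3) persists for $R=n^{1+\gamma}$ with a fixed $\gamma>0$. The estimates also require very large $n$, and make no quantitative prediction for the problem sizes tested in [1].

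Balas and Christofides propose treating symmetric problems with the 2-matching problem in place of AP. Our proof uses the bipartite structure both in the two-column argument of Section 3 and in the relabeling of Section 6. Whether the corresponding symmetric bound is exact remains open.
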